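\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}


\begin{document}
\title[A short convergence proof for the GRABP method]
{A short convergence proof for the greedy randomized average block projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The greedy randomized average block projection (GRABP) method of Zhu, Lei, and Xie
solves consistent systems of linear inequalities. Its linear convergence in
expectation was established by two calculations, one for a constant stepsize and one
for an adaptive stepsize. This note treats the two stepsizes as the endpoints of an
interval and gives one short estimate that is valid on the whole interval. The proof
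uses no probability, and it yields the original convergence factors for every run of
the method and the full range of parameters. An elementary proof that the Hoffman
constant exists is included, so no result from the literature is assumed.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Model and notation}
Let $A\in\mathbb{R}^{m\times n}$ be a matrix whose rows are all nonzero, and let
$b\in\mathbb{R}^m$. The linear feasibility problem asks for a point $x$ with
\begin{equation}\label{problem}
Ax\le b.
\end{equation}
Its solution set $S$ is always assumed to be nonempty.

The symbol $\|\cdot\|_2$ stands for the Euclidean norm of a vector or the spectral
norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the
maximum norm of a vector. The entrywise positive part of $v$ is $v_+$. For
$\mathcal I\subseteq[m]=\{1,\dots,m\}$, the corresponding rows of $A$ and entries of
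$b$ form $A_{\mathcal I,:}$ and $b_{\mathcal I}$. We write $P_S(x)$ for the point of
$S$ nearest to $x$, and $d(x)=\|x-P_S(x)\|_2$. A \emph{Hoffman constant} of
\eqref{problem} is any number $L>0$ such that
\begin{equation}\label{hoffman}
d(x)\le L\|(Ax-b)_+\|_2\qquad\text{for all }x\in\mathbb{R}^n.
\end{equation}

\subsection{The randomized Kaczmarz method}
Kaczmarz's method \cite{Kac} solves linear equations by projecting onto one equation
at a time. Strohmer and Vershynin \cite{SV} obtained a linear rate in expectation by
sampling the rows in proportion to their squared norms. Leventhal and Lewis \cite{LL}
carried this analysis over to \eqref{problem}. In their method, each step multiplies
the expectation of $d(x^k)^2$ by at most $1-1/(L^2\|A\|_F^2)$.

\subsection{The greedy probability criterion}
Bai and Wu \cite{BW} proposed to sample only among those rows whose scaled squared
residual is at least halfway from a weighted mean to the maximum. Su, Han, Zeng, and
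Xie \cite{SHZX} later pointed out that every such row is at least as good as the mean,
so that the error bound holds without an expectation. Their paper concerns single-row
methods for equations. We apply their observation to blocks of inequalities.

\subsection{The average block approach}
Necoara \cite{Nec} analyzed Kaczmarz methods that average the projections within a
block and then extrapolate with a constant or an adaptive stepsize. Miao and Wu
\cite{MW} added greedy selection. The GRABP method of Zhu, Lei, and Xie \cite{ZLX}
combines these ideas for \eqref{problem}. The main results of that paper, Theorems 3.2
and 3.3, are the two bounds in Corollary \ref{cor} below, and theirs is the only
earlier proof of these bounds that we know. Zhang, Haddock, and Needell \cite{ZHN}
analyze the same update in expectation, with non-greedy sampling and stepsizes below
$2$.

The adaptive stepsize is of Polyak type. For stochastic gradient descent, Loizou,
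Vaswani, Laradji, and Lacoste-Julien \cite[Section 3]{LVLL} handle Polyak and constant
stepsizes together by bounding the stepsize from both sides. We borrow this device.
Their Theorem 3.1 does not itself apply here: it assumes uniform sampling, a strongly
convex objective and, in the notation below, $w\le1$.

\subsection{Our contribution}
We derive both theorems of \cite{ZLX} from the single estimate \eqref{chain}. Neither
stepsize formula is ever substituted into the error. An upper bound on the stepsize
makes the error estimate linear in the stepsize, and a lower bound then gives the
rate. This removes the second convergence proof, while the observation of \cite{SHZX}
removes the sampling probabilities and the conditional expectations. The two separate
arguments in \cite[Section 2]{ZLX} that the method is well defined are not needed
either.

The individual devices are known, and the contribution is the shorter proof that
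results from combining them. Its conclusion is also stronger than that of \cite{ZLX},
since it covers every run and every intermediate stepsize.

\subsection{Organization}
Section \ref{sec:method} recalls the method, Section \ref{sec:conv} contains the
proofs, and Section \ref{sec:end} concludes.

\section{The greedy randomized average block projection method}\label{sec:method}

Fix a partition $\{\mathcal I_1,\dots,\mathcal I_t\}$ of $[m]$ into nonempty sets, and
normalize each block by setting
\[
B_i=\frac{A_{\mathcal I_i,:}}{\|A_{\mathcal I_i,:}\|_F},\qquad
c_i=\frac{b_{\mathcal I_i}}{\|A_{\mathcal I_i,:}\|_F},\qquad
\zeta=\max_{1\le i\le t}\|B_i\|_2^2
=\max_{1\le i\le t}\frac{\|A_{\mathcal I_i,:}\|_2^2}{\|A_{\mathcal I_i,:}\|_F^2}.
\]
Algorithm \ref{alg} is \cite[Algorithm 1]{ZLX} in this notation. The threshold
$\frac12(M_k+\mu_k)$ is the quantity written there as $\epsilon_k\|(Ax^k-b)_+\|_2^2$.
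If an iterate lies in $S$, the method stops, and we take all later iterates to be equal
to it.

\begin{algorithm}[ht]
\caption{(The GRABP method \cite{ZLX})}\label{alg}
\begin{flushleft}
Start from $x^0\in\mathbb{R}^n$. For $k=0,1,\dots$, as long as $x^k\notin S$:
\end{flushleft}
\begin{enumerate}
\item[1:] Form the block residuals $r_i^k=(B_ix^k-c_i)_+$ and the numbers
\[
M_k=\max_{1\le i\le t}\|r_i^k\|_2^2,\qquad
\mu_k=\frac{\|(Ax^k-b)_+\|_2^2}{\|A\|_F^2}.
\]
\item[2:] Draw $i_k$ from any probability distribution on
\[
\mathcal U_k=\bigl\{i : \|r_i^k\|_2^2\ge\tfrac12(M_k+\mu_k)\bigr\}.
\]
\item[3:] Put $r^k=r^k_{i_k}$ and $g^k=B_{i_k}^\top r^k$, and set
$x^{k+1}=x^k-\alpha_kg^k$.
\end{enumerate}
\end{algorithm}

\noindent\textbf{The partition.}
Any partition is allowed. If it is drawn at random, expectations are understood to be
conditional on it, because $\zeta$ depends on the partition.

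\smallskip
\noindent\textbf{The two stepsizes.}
After normalization, the constant and adaptive rules of \cite{ZLX} read
\[
\text{GRABP-c:}\quad \alpha_k=\alpha\in(0,2/\zeta),
\qquad\quad
\text{GRABP-a:}\quad \alpha_k=w\frac{\|r^k\|_2^2}{\|g^k\|_2^2},\quad w\in(0,2).
\]

\section{Convergence analysis}\label{sec:conv}

The rates are stated in terms of a Hoffman constant, so we first show that one exists.
This is the only role of the following lemma, which \cite{ZLX} quotes without proof.
The argument is a finite-dimensional form of the variational approach of Az\'e and
Corvellec \cite{AC}, and it uses the kind of row sets considered by Pe\~na, Vera, and
Zuluaga \cite{PVZ}.

\begin{lemma}[Hoffman \cite{Hof}]\label{lem}
Some $L>0$ satisfies \eqref{hoffman}.
\end{lemma}

\begin{proof}
For $z\notin S$ let $J(z)=\{j: A_{j,:}z>b_j\}$. If $y\in S$, then $A_{j,:}(z-y)>0$ for
all $j\in J(z)$. Hence, by scaling, for each of the finitely many sets $J$ of the form
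$J(z)$ we can fix a vector $v_J$ with $A_{j,:}v_J\ge1$ for all $j\in J$. Choose $L$
larger than every $\|v_J\|_2$.

Put $\phi(z)=\|(Az-b)_+\|_\infty$. Given $x$, let $z$ minimize the continuous coercive
function $F(z)=\|z-x\|_2+L\phi(z)$. Suppose that $z\notin S$, and let $v=v_{J(z)}$ and
$s>0$. The $j$-th entry of $A(z-sv)-b$ is at most $\phi(z)-s$ if $j\in J(z)$, and at
most $s\|Av\|_\infty$ otherwise. For small $s$ we therefore have
$\phi(z-sv)\le\phi(z)-s$, and so
\[
F(z-sv)\le F(z)+s(\|v\|_2-L)<F(z),
\]
a contradiction. Thus $z\in S$, and
$d(x)\le F(z)\le F(x)=L\phi(x)\le L\|(Ax-b)_+\|_2$.
\end{proof}

From now on $L$ is an arbitrary Hoffman constant, for instance the smallest one.

\begin{theorem}\label{thm}
Let $w\in(0,2)$. Whenever $x^k\notin S$, the set $\mathcal U_k$ is nonempty,
$g^k\ne0$, and the interval of stepsizes
\begin{equation}\label{interval}
\frac{w}{\zeta}\le\alpha_k\le w\frac{\|r^k\|_2^2}{\|g^k\|_2^2}
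\end{equation}
is nonempty. For every choice of indices $i_k\in\mathcal U_k$ and stepsizes satisfying
\eqref{interval}, and for all $k\ge0$,
\begin{equation}\label{rate}
d(x^k)^2\le q^k\,d(x^0)^2,
\qquad\text{where}\quad q=1-\frac{w(2-w)}{\zeta L^2\|A\|_F^2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $x=x^k\notin S$. We omit the index $k$ and write $B=B_{i_k}$, $c=c_{i_k}$. The
number $\mu$ is the mean of the $\|r_i\|_2^2$ with weights
$\|A_{\mathcal I_i,:}\|_F^2/\|A\|_F^2$, so $\mu\le\frac12(M+\mu)\le M$. Therefore
$\mathcal U$ is nonempty and, by \eqref{hoffman}, the chosen block satisfies
\begin{equation}\label{greedy}
\|r\|_2^2\ge\mu\ge\frac{d(x)^2}{L^2\|A\|_F^2}>0.
\end{equation}
For any $y\in S$ we have $By\le c$. Since $r=(Bx-c)_+\ge0$, it follows that
\begin{equation}\label{cut}
\langle g,x-y\rangle=\langle r,Bx-By\rangle\ge\langle r,Bx-c\rangle=\|r\|_2^2 .
\end{equation}
In particular $g\neq0$. The interval \eqref{interval} is nonempty because
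$\|g\|_2^2=\|B^\top r\|_2^2\le\zeta\|r\|_2^2$. Now
\begin{equation}\label{chain}
\begin{aligned}
\|x-y\|_2^2-\|x-\alpha g-y\|_2^2
&=\alpha\bigl(2\langle g,x-y\rangle-\alpha\|g\|_2^2\bigr)\\
&\ge\alpha(2-w)\|r\|_2^2\;\ge\;(1-q)\,d(x)^2 .
\end{aligned}
\end{equation}
The first inequality uses \eqref{cut} and the upper bound in \eqref{interval}. The
second uses \eqref{greedy} and the lower bound in \eqref{interval}. Taking $y=P_S(x)$
gives $d(x^{k+1})^2\le q\,d(x^k)^2$, which also forces $q\ge0$. If $x^k\in S$, both
sides of this last inequality vanish. Iterating it proves \eqref{rate}.
\end{proof}

The two endpoints of \eqref{interval} give the two theorems of Zhu, Lei, and Xie.

\begin{corollary}[{\cite[Theorems 3.2 and 3.3]{ZLX}}]\label{cor}
For any sampling distributions in Algorithm \ref{alg}, GRABP-c with
$\alpha\in(0,2/\zeta)$ satisfies
\[
\mathbb{E}\bigl[\|x^k-P_S(x^k)\|_2^2\bigr]\le
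\Bigl(1-\frac{2\alpha-\alpha^2\zeta}{L^2\|A\|_F^2}\Bigr)^k\|x^0-P_S(x^0)\|_2^2,
\]
and GRABP-a with $w\in(0,2)$ satisfies
\[
\mathbb{E}\bigl[\|x^k-P_S(x^k)\|_2^2\bigr]\le
\Bigl(1-\frac{2w-w^2}{\zeta L^2\|A\|_F^2}\Bigr)^k\|x^0-P_S(x^0)\|_2^2 .
\]
\end{corollary}

\begin{proof}
GRABP-c uses the left endpoint of \eqref{interval} with $w=\alpha\zeta$, and GRABP-a
uses the right endpoint. The bound \eqref{rate} holds for every run, and hence in
expectation.
\end{proof}

\begin{remark}
Inequality \eqref{cut} is also used in \cite{ZLX}. It says that $S$ lies in the
halfspace $\{y: r^\top By\le r^\top c\}$, which is a surrogate constraint in the sense
of Yang and Murty \cite{YM}. The only property of the threshold that we used is that it
lies in $[\mu_k,M_k]$. The proof therefore also covers the relaxed thresholds
$\theta M_k+(1-\theta)\mu_k$, $\theta\in[0,1]$, of \cite[Remark 2.1]{ZLX}.
\end{remark}

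\begin{remark}
The iterates themselves converge linearly, by the standard argument for Fej\'er
monotone sequences (see \cite{BB}). Indeed, \eqref{chain} shows that the distance to
any fixed $y\in S$ never increases. All $x^\ell$ with $\ell\ge k$ thus lie in the
closed ball with center $P_S(x^k)$ and radius $d(x^k)$. These radii tend to zero, so
the sequence has a limit $x^*\in S$, and
$\|x^k-x^*\|_2^2\le4\,d(x^k)^2\le4q^kd(x^0)^2$.
\end{remark}

\section{Conclusions}\label{sec:end}
The convergence of the GRABP method rests on two facts. The chosen block has at least
the mean squared residual, and every stepsize in \eqref{interval} decreases the squared
distance to $S$ by at least a fixed multiple of that squared residual. The constant and
adaptive rules are the extreme cases of this one statement, and the sampling
probabilities play no part in it.

\end{document}
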